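\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Dynamic inverse problems:\\ Predictor-induced instability of single-loop algorithms}
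\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-loop online methods for dynamic inverse problems carry the reconstruction between data frames with a predictor, and replace the forward and adjoint PDE solves by a few warm-started sweeps of an iterative solver. In static problems, a short step length compensates for a small number of sweeps. We show that this fails in the presence of a predictor. For Electrical Impedance Tomography in a rotating fluid, we exhibit one problem, with exact data and an exact predictor, on which the method is unstable for every step length and all numbers of forward and adjoint block Gauss--Seidel sweeps. For short steps and equal numbers of sweeps, the instability also occurs in the Complete Electrode Model, wherever the electrodes are placed on the circle. For linear state equations, we then determine exactly how much viscosity along the flow removes it. The worst-case threshold for stability is the squared arithmetic mean of the forward and adjoint solver lags. The threshold for a dynamic regret bound is their mean square.
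\end{abstract}

\section{Introduction and Motivation}

When a flow is monitored with Electrical Impedance Tomography (EIT), measurements can arrive faster than the governing partial differential equation (PDE) can be solved. Jauhiainen, Nabou, and Valkonen \cite{JNV} therefore combine two devices. A \emph{predictor} moves the reconstruction along the flow to the next data frame, where one optimisation step corrects it. The gradient for that step is a \emph{single-loop estimate}, formed by $m$ Gauss--Seidel sweeps on the forward PDE and $n$ sweeps on the adjoint PDE, both started from the results of the previous frame. They find $(m,n)=(7,1)$ by experiment, and report instability for $m\le 6$.

Each device is safe on its own. With exact gradients, a convex objective, and the usual step length bound, a nonexpansive predictor gives a nonexpansive iteration; compare \cite{HW}. Without a predictor, single-loop methods converge, under growth conditions, once the step is short enough \cite{BHV,DV,JV}. This leads to our question:
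\begin{quote}
\emph{If the predictor is exact and preserves norms, can the combined method always be stabilised by taking a shorter step or more sweeps?}
\end{quote}
The regret bound of \cite{JNV} leaves this open. It contains commutators between the predictors and the PDE solution operators, evaluated at the iterates \cite[Sections 4.1 and 4.2]{JNV}. These errors may grow when the iterates do.

\paragraph{The mechanism}

The following heuristic guides our proofs. Let $\Phi$ be the linearised forward operator. A warm-started solver lags behind its input, so on slowly moving arguments it applies $\Phi-R\partial_t$ for some operator $R$. The space-time adjoint of this operator is $\Phi^*+R^*\partial_t$. However, the adjoint solver also lags, and applies $\Phi^*-R^*\partial_t$. On the directions $\ker\Phi$ that the measurements do not see, the product reduces to $R^*R\partial_t^2$, which is negative on oscillations. A transport predictor makes such directions oscillate, and the correction step then amplifies them. Shortening the step slows the growth without changing its sign.

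\paragraph{Contributions}

We answer the question in the negative, and find the sharp remedy.
\begin{enumerate}[label=(\alph*)]
\item In Section~\ref{sec:instability}, we give a criterion for \textbf{instability at all sufficiently slow flow speeds and short step lengths}. We also show that linear inner predictors, such as extrapolated warm starts, cannot protect the method against all norm-preserving dynamics, unless the gradient estimate ignores $\ker\Phi$ altogether.
\item In Section~\ref{sec:eit}, we treat the nonlinear EIT iteration on a disc under rigid rotation. With trigonometric patterns, \textbf{one fixed flow makes the method unstable for all $m$, $n$, and step lengths} (Theorem~\ref{thm:trig}). For the Complete Electrode Model (CEM) and $m=n$, we verify the criterion of (a) for every electrode configuration (Theorem~\ref{thm:cem}).
\item In Section~\ref{sec:viscosity}, we add a viscosity $\nu$ along the predicted motion. For linear state equations, with the solver lags $\ell_u,\ell_w$ of \eqref{eq:lags}, the \textbf{exact worst-case thresholds} are
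\[
\nu_0=\Bigl(\frac{\ell_u+\ell_w}{2}\Bigr)^2\quad\text{for stability},
\qquad
\nu_1=\frac{\ell_u^2+\ell_w^2}{2}\quad\text{for dynamic regret}.
\]
The regret bound covers the primal-dual method with any numbers of sweeps. It needs no strong convexity, and its single-loop errors are evaluated along the comparison sequence instead of the iterates.
\end{enumerate}
Our results for nonlinear EIT are local, near a homogeneous conductivity, and use overlapping block Gauss--Seidel sweeps. We do not claim that they explain the particular instability observed in \cite{JNV}.

The outer method is due to \cite{DJV}. Reducing a single-loop iteration to an eigenvalue equation in the parameter alone follows Bonazzoli, Haddar, and Vu \cite{BHV}, who use it to prove convergence for short steps in static problems. Recent bounds for single-loop online bilevel optimisation \cite{JWC} concern local regret, a measure of stationarity, and do not address our question.

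The closest ideas come from adaptive filtering. There, a phase error above $90^\circ$ is known to destabilise the filtered-x LMS algorithm at arbitrarily small gains \cite{Morgan}. Fraanje, Elliott, and Verhaegen \cite{FEV} design the least frequency-dependent regularisation that restores positivity under norm-bounded model errors, and our remedy follows the same principle. Mismatched adjoints in tomography are likewise repaired by shifts or strong convexity \cite{DHHR,LS}. In our setting, the forward and adjoint models match exactly on static inputs. The mismatch is created by the motion, and ill-posedness makes it harmful however small it is. The harmful effect of inertia on rotational dynamics is also known for games \cite{Gidel}, and our viscosity is a form of streamline diffusion \cite{BH}.

\paragraph{Notation and elementary results}

All spaces are real Hilbert spaces, complexified when we discuss spectra. We write $\mathbb{L}(X;Y)$ for the bounded linear operators, and $a\lesssim b$ for $a=O(b)$. By Parseval's identity, convolution with a summable sequence of operators $(A_j)_{j\ge0}$ has $\ell^2$ operator norm at most $\max_{|\lambda|=1}\norm{\sum_j\lambda^jA_j}$.

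A fixed point of a map is \emph{unstable} if it has a neighbourhood that is left by orbits starting arbitrarily close to it. A fixed point of a $C^2$ map on a Banach space is unstable if the derivative there has spectral radius greater than one \cite[Theorem 5.1.5]{Henry}. It is locally exponentially stable if the spectral radius is less than one.

\section{The single-loop method and its lags}
\label{sec:method}

We first describe the method for linear state equations. In Section~\ref{sec:eit}, the same recursion will arise as the linearisation of the EIT algorithm.

\subsection{Assumptions and basic setup}

The objective on frame $k\ge1$ is $E_k(x)+F_k(x)+G_k(Kx)$, with the following ingredients.

\begin{assumption}[Basic structure]\label{ass:main}
On spaces $X,Y,U,Z$, we are given:
\begin{enumerate}[label=(\roman*),nosep]
\item A solution operator $S\in\mathbb{L}(X;U)$, an observation operator $C\in\mathbb{L}(U;Z)$, and data $b^k\in Z$. We set $\Phi:=CS$ and $E_k(x):=\frac12\norm{\Phi x-b^k}^2$.
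\item Convex, proper, lower semicontinuous $F_k$ on $X$ and $G_k$ on $Y$, and $K\in\mathbb{L}(X;Y)$.
\item Predictors $P_k\in\mathbb{L}(X;X)$ with $\norm{P_k}\le1$. We set $D_k:=P_k-\Id$.
\item Error propagation operators $B_u,B_w\in\mathbb{L}(U;U)$ with spectral radii less than one.
\end{enumerate}
\end{assumption}

Given step lengths $\tau,\sigma>0$, a viscosity $\nu\ge0$, and initial values $\breve x^1,\breve y^1,u^0,w^0$, the method is
\begin{subequations}\label{eq:alg}
\begin{align}
u^k&=S\breve x^k+B_u(u^{k-1}-S\breve x^k), & r^k&=Cu^k-b^k,\label{eq:alg-u}\\
w^k&=C^*r^k+B_w(w^{k-1}-C^*r^k), & g^k&=S^*w^k,\label{eq:alg-w}\\
x^k&=\prox_{\tau F_k}\bigl(\breve x^k-\tau[g^k+\nu D_k^*D_k\breve x^k+K^*\breve y^k]\bigr), & \breve x^{k+1}&=P_kx^k,\label{eq:alg-x}\\
y^k&=\prox_{\sigma G_k^*}\bigl(\breve y^k+\sigma K(2x^k-\breve x^k)\bigr).\label{eq:alg-y}
\end{align}
\end{subequations}
The dual prediction $\breve y^{k+1}$ is arbitrary. For $\nu=0$, this is \cite[Algorithm 2.1]{JNV} with the single-loop estimate $g^k$ of $\nabla E_k(\breve x^k)$. The estimate is exact when $B_u=B_w=0$.

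\begin{example}[Splitting schemes and inner predictors]\label{ex:splitting}
Split the operator of the state equation as $A=A_1+A_2$ with $A_1$ invertible, and let $B:=\Id-A_1^{-1}A$. Then $m$ sweeps give $B_u=B^m$. Our $w^k$ is $A^*$ applied to the usual adjoint state, so $n$ sweeps of the transposed splitting give $B_w=(B^*)^n$.

We may also start the sweeps from $\sum_{i=1}^qQ_iu^{k-i}$, for linear operators $Q_i$ that sum to $\Id$. Indeed, the update of $(u^k,u^{k-1}-u^k,\dots,u^{k-q+1}-u^k)$ is then linear and fixes $(S\breve x^k,0,\dots,0)$. It therefore has the form \eqref{eq:alg-u} on $U^q$, with $S$ and $C$ padded by zeroes. The same applies to the adjoint. Condition (iv) says that these recursions converge linearly for a frozen input.
\end{example}

The functions
\[
R_u(\lambda):=\sum_{j\ge1}\lambda^{j-1}CB_u^jS
\quad\text{and}\quad
R_w(\lambda):=\sum_{j\ge1}\lambda^{j-1}S^*B_w^jC^*
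\]
are holomorphic in a neighbourhood of the closed unit disc. We define the forward and adjoint \emph{lags} by
\begin{equation}\label{eq:lags}
\ell_u:=\max_{|\lambda|=1}\norm{R_u(\lambda)}
\quad\text{and}\quad
\ell_w:=\max_{|\lambda|=1}\norm{R_w(\lambda)}.
\end{equation}
For example, if $B_u=B^m$ with $\norm{B}\le\beta<1$, then $\ell_u\le\norm{C}\norm{S}\beta^m/(1-\beta^m)$.

\subsection{Growing modes}

By the \emph{autonomous case} we mean that $Y=\{0\}$, $b^k=0$, $P_k=P$, and $F_k=\frac\alpha2\norm{\cdot}^2$ for some $\alpha\ge0$. We then write $D:=P-\Id$, and denote by $T$ the linear map
\[
(\breve x^k,u^{k-1},w^{k-1})\mapsto(\breve x^{k+1},u^k,w^k).
\]
For nonzero data, $T$ governs the difference of two runs. The role of the Hessian $\Phi^*\Phi$ is taken by
\[
\Psi(\lambda):=[\Phi^*-(1-\lambda)R_w(\lambda)]\,[\Phi-(1-\lambda)R_u(\lambda)].
\]

\begin{lemma}[Eigenvalue equation]\label{lem:mode}
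In the autonomous case, suppose that $0<|\lambda|<1$ and $\xi\ne0$ satisfy
\begin{equation}\label{eq:mode}
(1+\tau\alpha)\xi=\lambda P[\Id-\tau\Psi(\lambda)-\tau\nu D^*D]\xi.
\end{equation}
Then $1/\lambda$ is an eigenvalue of $T$.
\end{lemma}

\begin{proof}
Let $\breve x^k=\lambda^{-k}\xi$. Then \eqref{eq:alg-u} is solved by
\[
u^k=(\Id-\lambda B_u)^{-1}(\Id-B_u)S\breve x^k=[\Id-(1-\lambda)B_u(\Id-\lambda B_u)^{-1}]S\breve x^k.
\]
Thus $r^k=[\Phi-(1-\lambda)R_u(\lambda)]\breve x^k$. Solving \eqref{eq:alg-w} in the same way gives $g^k=\Psi(\lambda)\breve x^k$. Now \eqref{eq:alg-x} reduces to \eqref{eq:mode}.
\end{proof}

\section{Instability from invisible directions}
\label{sec:instability}

Throughout this section, we work in the autonomous case with $\nu=0$, and with $X$ and $Z$ finite-dimensional. In Section~\ref{sec:slow} we fix the flow and vary its speed. In Section~\ref{sec:general} we allow general inner algorithms, and choose the dynamics against them.

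\subsection{Slow flows}
\label{sec:slow}

Suppose that the flow has an oscillating mode that the measurements do not see. The next theorem gives instability if the lag turns this mode into data that no static parameter could produce.

\begin{theorem}[Instability for all slow flows and short steps]\label{thm:slow}
Let $P=e^{\omega W}$ with $W^*=-W$ and $\omega\in\R\setminus\{0\}$, and let $B_w=B_u^*$. Suppose that for some $l\in\R\setminus\{0\}$ there exists a complex vector $v$ with
\begin{equation}\label{eq:criterion}
Wv=\ii lv,\qquad \Phi v=0,\qquad\text{and}\qquad R_u(1)v\notin\ran\Phi.
\end{equation}
Then there exist $c,\varepsilon_0>0$, independent of $\omega,\tau,\alpha$, such that $T$ has an eigenvalue of modulus at least $1+c\tau\omega^2$ whenever $|\omega|+\tau\le\varepsilon_0$ and $0\le\alpha\le c\omega^2$.
\end{theorem}

No relation between $\tau$ and $\omega$ is required. For $\alpha>0$, the objective is strongly convex, and the method with exact gradients is a strict contraction for all $\tau\le2/\norm{\Phi}^2$.

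\begin{proof}
Set $\theta:=l\omega$ and $\varepsilon:=|\omega|+\tau$. Let $X_0:=\ker(W-\ii l)\cap\ker\Phi$, $X_1:=X_0^\perp$, and $R:=R_u(1)|_{X_0}$. Both subspaces are invariant under $W$, and $\ran\Phi^*\subset X_1$. We seek a solution of \eqref{eq:mode} with
\begin{equation}\label{eq:ansatz}
\frac1\lambda=e^{\ii\theta}\,\frac{1+\tau\theta^2t}{1+\tau\alpha},
\qquad t\in\C,\quad |t|<\norm{R}^2+1.
\end{equation}
All estimates below are uniform over such $t$, over $\alpha\le\omega^2$, and over small $\varepsilon$. In particular, $1-\lambda=\ii\theta+O(\omega^2)$.

\emph{Step 1: block form.}
Define
\[
\mathcal U:=e^{\omega(\ii l-W)},\qquad
\mathcal J:=2(\mathcal U+\Id)^{-1}=\Id+O(\omega),\qquad
\mathcal A:=\tau^{-1}\mathcal J(\mathcal U-\Id).
\]
These operators are block diagonal on $X_0\oplus X_1$. On $X_0$, we have $\mathcal U=\mathcal J=\Id$ and $\mathcal A=0$. On an eigenvector of $W$ with eigenvalue $\ii l'$, the operator $\mathcal A$ acts as $(2\ii/\tau)\tan(\omega(l-l')/2)$. Hence it is skew-adjoint, and
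\begin{equation}\label{eq:A-bound}
\tau\norm{\mathcal A\xi}\ge|\omega|\,\norm{(W-\ii l)\xi}.
\end{equation}
Multiplying \eqref{eq:mode} by $(\tau\lambda)^{-1}\mathcal JP^{-1}$ turns it into
\begin{equation}\label{eq:block}
[\mathcal A+\theta^2t\mathcal J\mathcal U+\Phi_w\Phi_u]\xi=0,
\end{equation}
where $\Phi_u:=\Phi-(1-\lambda)R_u(\lambda)$ and $\Phi_w:=\mathcal J[\Phi^*-(1-\lambda)R_w(\lambda)]$. The components of these operators with respect to $X_0\oplus X_1$ satisfy
\begin{equation}\label{eq:components}
\begin{aligned}
\Phi_{u,0}&=-\ii\theta(R+O(\omega)), & \Phi_{u,1}&=\Phi+O(\omega),\\
\Phi_{w,0}&=-\ii\theta(R^*+O(\omega)), & \Phi_{w,1}&=\Phi^*+O(\omega).
\end{aligned}
\end{equation}

\emph{Step 2: uniform inversion on $X_1$.}
Equip $X_1$ with the norm given by $\norm{\xi}_\circ^2:=\norm{\Phi\xi}^2+(\omega/\varepsilon)^2\norm{\xi}^2$, and let $\norm{\cdot}_*$ be its dual norm. Since $\norm{\xi}_\circ\lesssim\norm{\xi}$, we have $\norm{f}\lesssim\norm{f}_*$. Let $\mathcal M:=\mathcal A+\Phi^*\Phi$ on $X_1$, and $f=\mathcal M\xi$. Then
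\begin{equation}\label{eq:accretive}
\norm{\Phi\xi}^2=\re\iprod{f}{\xi}\le\norm{f}_*\norm{\xi}_\circ.
\end{equation}
On $X_1$ we have $\norm{\xi}\lesssim\norm{\Phi\xi}+\norm{(W-\ii l)\xi}$. Thus \eqref{eq:A-bound} gives
\[
(|\omega|/\varepsilon)\norm{\xi}\lesssim\norm{\Phi\xi}+\norm{\mathcal A\xi}\lesssim\norm{\Phi\xi}+\norm{f}_*.
\]
Together with \eqref{eq:accretive}, this shows that $\norm{\xi}_\circ\lesssim\norm{f}_*$. Thus $\mathcal M^{-1}$ is uniformly bounded from $\norm{\cdot}_*$ to $\norm{\cdot}_\circ$.

Let $\mathcal M'$ be the $X_1$-block of \eqref{eq:block}. We have $\norm{\Phi\xi}\le\norm{\xi}_\circ$ and $|\omega|\norm{\xi}\le\varepsilon\norm{\xi}_\circ$. Hence \eqref{eq:components} yields
\[
\norm{(\mathcal M'-\mathcal M)\xi}_*+\norm{(\Phi_{u,1}-\Phi)\xi}\lesssim\varepsilon\norm{\xi}_\circ
\quad\text{and}\quad
\norm{(\Phi_{w,1}-\Phi^*)z}_*\lesssim\varepsilon\norm{z}.
\]
By a Neumann series, $\mathcal M'$ is invertible for small $\varepsilon$, and
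$\Phi_{u,1}(\mathcal M')^{-1}\Phi_{w,1}=\Phi\mathcal M^{-1}\Phi^*+O(\varepsilon)$.
The Schur complement of \eqref{eq:block} on $X_0$, divided by $\theta^2$, is therefore
\begin{equation}\label{eq:schur}
t\Id-R^*\mathcal NR+O(\varepsilon),
\qquad\text{where}\quad \mathcal N:=\Id-\Phi\mathcal M^{-1}\Phi^*.
\end{equation}
It is holomorphic in $t$, and $\mathcal N$ does not depend on $t$.

\emph{Step 3: a root with positive real part.}
For $z\in Z$ and $\xi=\mathcal M^{-1}\Phi^*z$, the equality in \eqref{eq:accretive} reads $\re\iprod{z-\Phi\xi}{\Phi\xi}=0$. As $\mathcal Nz=z-\Phi\xi$, it follows that
\[
\re\iprod{\mathcal Nz}{z}=\norm{\mathcal Nz}^2\ge\dist^2(z,\ran\Phi).
\]
In particular, $\norm{\mathcal N}\le1$. Normalising $\norm{v}=1$, we also get
\[
\re\operatorname{tr}(R^*\mathcal NR)\ge\dist^2(Rv,\ran\Phi)=:2t_0\dim X_0>0.
\]
So $R^*\mathcal NR$ has an eigenvalue of real part at least $2t_0$ and modulus at most $\norm{R}^2$.

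We claim that for small $\varepsilon$, the determinant of \eqref{eq:schur} has a zero with $\re t>t_0$. Otherwise, take a sequence of counterexamples with $\varepsilon\to0$ along which $\mathcal N$ converges. The determinants converge uniformly to a characteristic polynomial with a zero of the kind just found. This contradicts Hurwitz's theorem.

For such a zero, \eqref{eq:block} has a nonzero solution. With $c:=\min\{1,l^2t_0/3\}$ and $\alpha\le c\omega^2$, \eqref{eq:ansatz} gives
$|1/\lambda|\ge(1+3c\tau\omega^2)/(1+c\tau\omega^2)\ge1+c\tau\omega^2$.
Lemma~\ref{lem:mode} finishes the proof.
\end{proof}

\subsection{General inner algorithms}
\label{sec:general}

One may hope to avoid the instability with unequal numbers of sweeps, or with the inner predictors of Example~\ref{ex:splitting}. The next result covers all such choices, provided that they are fixed independently of $P$.

\begin{theorem}[No universally stable inner algorithm]\label{thm:rigid}
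Let $\dim X\ge2\dim Z+6$. Suppose that $\Psi(\cdot)v$ is not identically zero for some $v\in\ker\Phi$. Then for every $\tau>0$, there exists an orthogonal $P$ for which $T$ has an eigenvalue of modulus greater than one.
\end{theorem}

The dimension condition holds for the $2917$ unknowns and $240$ measurements of \cite{JNV}. If $B_w=B_u^*$, the condition on $v$ just says that $CB_u^jSv\ne0$ for some $j$.

\begin{proof}
Suppose first that $\norm{\Id-\tau\Psi(\lambda)}\le1$ on the unit circle, and hence on the disc. Then
\[
h(\lambda):=\re\iprod{\Psi(\lambda)v}{v}=\re\bigl[(1-\lambda)^2\iprod{R_w(\lambda)R_u(\lambda)v}{v}\bigr]
\]
is harmonic and satisfies $2h(\lambda)\ge\tau\norm{\Psi(\lambda)v}^2\ge0$. Harnack's inequality gives $h(s)\ge\frac{1-s}{1+s}h(0)$ for $s\in(0,1)$, whereas $h(s)=O((1-s)^2)$. Thus $h(0)=0$, so $h\equiv0$ and $\Psi(\cdot)v\equiv0$. This is a contradiction.

Hence $\norm{[\Id-\tau\Psi(\lambda_*)]\xi_0}>\norm{\xi_0}$ for some $\xi_0$ and $|\lambda_*|=1$. By continuity, we may assume $\lambda_*\ne\pm1$. To obtain a \emph{real} predictor, we match both the Hermitian square and the bilinear square $[\xi]:=\iprod{\xi}{\bar\xi}$, as in the theory of real stability radii \cite{Qiu}. Let $\lambda=s\lambda_*$ and $\mathcal T:=\lambda[\Id-\tau\Psi(\lambda)]$, and set
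\[
p_1:=\frac{\norm{\mathcal T\xi_0}^2-\norm{\xi_0}^2}{1-|\lambda|^2}
\quad\text{and}\quad
p_2:=\frac{[\mathcal T\xi_0]-[\xi_0]}{1-\lambda^2}.
\]
As $s\nearrow1$, we have $p_1\to\infty$, while $p_2$ stays bounded. Fix $s\in(0,1)$ with $p_1>|p_2|$.

The real vectors annihilated by $\Phi-(1-\lambda)R_u(\lambda)$ form a subspace of codimension at most $2\dim Z$. It therefore contains orthonormal $e_1,e_2$ that are orthogonal to the real and imaginary parts of $\xi_0$ and $\mathcal T\xi_0$. For real $s_1,s_2,\phi$, the vector $\eta=e^{\ii\phi}(s_1e_1+\ii s_2e_2)$ satisfies
\[
\mathcal T\eta=\lambda\eta,\qquad \norm{\eta}^2=s_1^2+s_2^2,\qquad [\eta]=e^{2\ii\phi}(s_1^2-s_2^2).
\]
We can thus arrange $\norm{\eta}^2=p_1$ and $[\eta]=p_2$. Then $\xi:=\xi_0+\eta\neq0$ satisfies $\norm{\mathcal T\xi}=\norm{\xi}$ and $[\mathcal T\xi]=[\xi]$. This means that $(\re\xi,\im\xi)$ and $(\re\mathcal T\xi,\im\mathcal T\xi)$ have the same Gram matrix. Hence $P\mathcal T\xi=\xi$ for a real orthogonal $P$. This is \eqref{eq:mode} for $\alpha=0$, and Lemma~\ref{lem:mode} applies.
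\end{proof}

\begin{remark}[Regularisation]
Theorem~\ref{thm:rigid} concerns the unregularised method: $\alpha=0$ is part of its hypotheses. For the $\tau$ and $P$ in it, the unstable eigenvalue persists for small $\alpha>0$. Indeed, it is isolated, since $T$ is a finite-rank perturbation of $\diag(0,B_u,B_w)$.
\end{remark}

\section{Electrical impedance tomography}
\label{sec:eit}

We now turn to a physical flow and a nonlinear PDE constraint. We linearise the algorithm in Section~\ref{sec:eit-model}, and treat two measurement models in Sections~\ref{sec:trig} and~\ref{sec:cem}.

\subsection{The algorithm and its linearisation}
\label{sec:eit-model}

Let $\Omega$ be the unit disc, with polar coordinates $(\rho,\varphi)$. Given a contact admittance $\gamma\ge0$ and boundary potentials $f_1,\dots,f_J$, define on $H^1(\Omega)$
\[
a_x(u,v):=\int_\Omega x\nabla u\cdot\nabla v+\int_{\partial\Omega}\gamma uv
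\quad\text{and}\quad
L_j(v):=\int_{\partial\Omega}\gamma f_jv.
\]
The $j$th potential for the conductivity $x$ solves $a_x(u_j,\cdot)=L_j$. Up to signs and known constants, the measured currents are $(Cu)_{ij}:=L_i(u_j)$. We consider two models:
\begin{description}
\item[Trigonometric patterns.] Here $\gamma\equiv1/\zeta$ for some $\zeta>0$, the patterns are $\cos j\varphi$ and $\sin j\varphi$ for $1\le j\le p$, and all pairs of patterns are measured.
\item[CEM.] Here $e_1,\dots,e_J$ are $J\ge2$ disjoint boundary arcs with contact impedances $\zeta_i>0$, and $\gamma=\sum_i\zeta_i^{-1}1_{e_i}$ and $f_j=1_{e_j}$. As in \cite{JNV}, the pairs $i\ne j$ are measured.
\end{description}

We discretise the conductivity so that rotation is exact. Fix a partition of $(0,1)$ into finitely many intervals. Let $X_{[l]}$ consist of the functions $h(\rho)e^{\ii l\varphi}$ with $h$ constant on each interval. Let $X$ consist of the real functions in $\bigoplus_{|l|\le l_{\max}}X_{[l]}$, with the $L^2$ inner product. The predictor is
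\[
(Px)(\rho,\varphi):=x(\rho,\varphi+\omega),
\]
that is, $P=e^{\omega W}$ for $W=\partial_\varphi$. The true conductivity is $x\equiv1$, with potentials $\hat u_j$, and the data $b=C\hat u$ is exact. We take $Y=\{0\}$ and $F_k(x)=\frac\alpha2\norm{x-1}^2+\delta_{[x_m,x_M]}(x)$, where the indicator function imposes bounds $0<x_m<1<x_M$.

The inner solver is Gauss--Seidel with two overlapping blocks, also known as the alternating Schwarz method. Fix $0<\rho_1<\rho_2<1$. Let $V_1$ and $V_2$ consist of the functions in $H^1(\Omega)$ that vanish for $\rho>\rho_2$ and for $\rho<\rho_1$, respectively. A forward sweep corrects the iterate within $V_1$ so that its residual vanishes on $V_1$, and then does the same with $V_2$. An adjoint sweep uses the opposite order. On frame $k$, the \emph{EIT iteration}
\begin{enumerate}[nosep]
\item obtains $u_j^k$ from $u_j^{k-1}$ by $m$ forward sweeps on $a_{\breve x^k}(u_j,\cdot)=L_j$, and sets $r^k=Cu^k-b$;
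\item obtains $w_j^k$ from $w_j^{k-1}$ by $n$ adjoint sweeps on $a_{\breve x^k}(w_j,\cdot)=\sum_ir^k_{ij}L_i$;
\item defines $g^k\in X$ by $\iprod{g^k}{h}=-\sum_j\int_\Omega h\nabla u_j^k\cdot\nabla w_j^k$, and performs \eqref{eq:alg-x}.
\end{enumerate}
The \emph{true state} $(x,u,w)=(1,\hat u,0)$ is a fixed point for every $\omega$.

Equip $H^1(\Omega)$ with the inner product $a_1$, and let $U:=H^1(\Omega)^J$. Let $\Pi_i$ be the orthogonal projection onto $V_i^\perp$. Thus $\Pi_1$ replaces a function in $\{\rho<\rho_2\}$ by its harmonic extension. Likewise, $\Pi_2$ replaces it in $\{\rho>\rho_1\}$ by the harmonic extension that satisfies $\partial_\rho u+\gamma u=0$ on $\partial\Omega$. Since $V_1+V_2=H^1(\Omega)$, the operator $B:=\Pi_2\Pi_1$ satisfies $\norm{B}<1$ \cite{Lions}.

\begin{lemma}[Linearisation]\label{lem:linearisation}
The EIT iteration is smooth near the true state. Its derivative there is the operator $T$ of Section~\ref{sec:method}, with $B_u=B^m$, $B_w=(B^*)^n$, and $S$ defined by $a_1((Sh)_j,v)=-\int_\Omega h\nabla\hat u_j\cdot\nabla v$. Moreover,
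\begin{equation}\label{eq:lagged-data}
(CB^sSh)_{ij}=-\int_\Omega h\,\nabla[(B^*)^s\hat u_i]\cdot\nabla\hat u_j\qquad(s\ge0).
\end{equation}
\end{lemma}

\begin{proof}
The space $X\subset L^\infty(\Omega)$ is finite-dimensional. Hence the block solves depend smoothly on $x$ near $1$, the gradient estimate is a bounded bilinear map, and the bounds in $F_k$ are inactive.

The forward update has the form $u\mapsto u(x)+B(x)^m(u-u(x))$, where $u(x)$ is the exact solution, $u'(1)=S$, and $B(1)=B$. Since $u-u(x)$ vanishes at the true state, the derivative of the update is \eqref{eq:alg-u}. As $L_i=a_1(\hat u_i,\cdot)$, the exact adjoint state at $x=1$ is $C^*r$. Both $r$ and $w$ vanish at the true state, so the adjoint update and the gradient estimate linearise to \eqref{eq:alg-w}. Finally, $(CB^sSh)_{ij}=a_1((B^*)^s\hat u_i,(Sh)_j)$, which is \eqref{eq:lagged-data}.
\end{proof}

\subsection{Trigonometric patterns}
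\label{sec:trig}

In this model, the unstable mode can be computed explicitly. Set
\[
\eta(\rho):=\rho^{-2p}+\frac{\zeta p-1}{\zeta p+1},\qquad
\beta:=\frac{\eta(\rho_2)}{\eta(\rho_1)}\in(0,1),\qquad
t_s:=\frac{1-\beta^s}{1+\beta^s}.
\]

\begin{theorem}[Instability for every step length]\label{thm:trig}
Consider trigonometric patterns with $l_{\max}\ge2p$ and $\alpha=\nu=0$. Let $m,n\ge1$, and suppose that
\[
0<p|\omega|<\arctan\sqrt{t_mt_n}.
\]
Then, for every $\tau>0$, the operator $T$ has an eigenvalue of modulus greater than one, and the true state is unstable. In particular, if $0<p|\omega|<\arctan t_1$, this holds for all $m$, $n$, and $\tau$ simultaneously.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a cubic.}
Let $v:=\rho^pe^{-\ii p\varphi}$. The function $\eta v$ is harmonic for $\rho>0$, and satisfies the homogeneous Robin condition on $\partial\Omega$. The description of $\Pi_1$ and $\Pi_2$ therefore gives
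\[
(B^*)^sv=\beta^{s-1}qv\quad(s\ge1),
\qquad\text{where}\quad q(\rho):=\eta(\max\{\rho,\rho_2\})/\eta(\rho_1).
\]
Each $\hat u_i$ is a combination of the functions $\rho^je^{\pm\ii j\varphi}$ with $j\le p$, and $B^*$ preserves angular orders. Let $c_i$ be the coefficient of $v$ in $\hat u_i$. For $h\in X_{[2p]}$, only these components survive the angular integration in \eqref{eq:lagged-data}:
\[
(CB^sSh)_{ij}=-c_ic_j\int_\Omega h\,\nabla[(B^*)^sv]\cdot\nabla v.
\]
Now $\nabla v\cdot\nabla v=0$ and $\nabla(qv)\cdot\nabla v=p\rho^{2p-1}q'(\rho)e^{-2\ii p\varphi}$. Consequently, on $X_{[2p]}$,
\[
\Phi=0\quad\text{and}\quad CB^sS=\beta^{s-1}\Lambda\quad(s\ge1),
\qquad\text{where}\quad\Lambda:=CBS|_{X_{[2p]}}.
\]
Since $q'<0$ on $(\rho_2,1)$, taking $h=e^{2\ii p\varphi}$ shows that $\Lambda\ne0$.

Moreover, $\sum_i\bar c_i\hat u_i$ is a multiple of $v$. By \eqref{eq:lagged-data}, $CB^sSX_{[l]}$ is therefore orthogonal to $(c_ic_j)_{ij}$ for all $l\ne2p$ and $s\ge0$. Hence each $(CB^sS)^*$ maps $\ran\Lambda$ into $X_{[2p]}$. Summing the series for $R_u$ and $R_w$, we obtain
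\[
\Psi(\lambda)|_{X_{[2p]}}=\frac{\beta^{m+n-2}(1-\lambda)^2}{(1-\beta^m\lambda)(1-\beta^n\lambda)}\Lambda^*\Lambda.
\]
Let $\xi$ be an eigenvector of $\Lambda^*\Lambda$ for the eigenvalue $\norm{\Lambda}^2$. With $z=1/\lambda$, $\theta=2p\omega$, and $\tilde\tau=\tau\beta^{m+n-2}\norm{\Lambda}^2$, equation \eqref{eq:mode} becomes
\begin{equation}\label{eq:cubic}
\tilde\tau\psi(z)=1-ze^{-\ii\theta},
\qquad\text{where}\quad
\psi(z):=\frac{(z-1)^2}{(z-\beta^m)(z-\beta^n)}.
\end{equation}

\emph{Step 2: trapping a root.}
By conjugation, we may assume $0<\theta<\pi/2$. Let $\mathcal R:=\{|z|>1,\ \im z>0\}$. We show that \eqref{eq:cubic} has no solution on $\partial\mathcal R$ for any $\tilde\tau>0$.

For real $z$ with $|z|\ge1$, the left-hand side is real and the right-hand side is not. For $z=e^{\ii\vartheta}$ with $0<\vartheta<\pi$, writing $y=\tan(\vartheta/2)$, we have
\[
\psi(z)=\frac{4}{(1+\beta^m)(1+\beta^n)}\cdot\frac{-y^2}{(t_m+\ii y)(t_n+\ii y)}.
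\]
Thus $\im\psi(z)>0$, and $\re\psi(z)<0$ whenever $y^2<t_mt_n$. By assumption, the latter holds for $\vartheta\le\theta$, whereas $\re(1-ze^{-\ii\theta})\ge0$. For $\vartheta>\theta$, we have $\im(1-ze^{-\ii\theta})<0$. In both cases \eqref{eq:cubic} fails.

After clearing denominators, \eqref{eq:cubic} is a monic cubic whose coefficients are continuous in $\tilde\tau$. Hence its number of roots in $\mathcal R$ is the same for all $\tilde\tau>0$. For small $\tilde\tau$, the implicit function theorem gives the root
\[
z=e^{\ii\theta}\bigl(1-\tilde\tau\psi(e^{\ii\theta})+O(\tilde\tau^2)\bigr),
\]
which lies in $\mathcal R$ because $\re\psi(e^{\ii\theta})<0$. So $\mathcal R$ contains a root for every $\tau>0$. Lemmas~\ref{lem:mode} and~\ref{lem:linearisation} now prove the instability. The last claim follows because $t_s$ increases with $s$.
\end{proof}

\begin{example}
Take $16$ patterns, so $p=8$, with $\zeta=1/8$ and $\rho_1/\rho_2=2^{-1/16}$. Then $\beta=1/2$ and $t_1=1/3$. Every nonzero rotation of at most $2.3^\circ$ per frame is unstable for all $(m,n,\tau)$. Additional sweeps weaken the growth through the factor $\beta^{m+n-2}$, but they \emph{widen} the range of speeds in Theorem~\ref{thm:trig}.
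\end{example}

\subsection{The Complete Electrode Model}
\label{sec:cem}

Electrodes destroy the rotational symmetry, so we use Theorem~\ref{thm:slow}. Exact EIT data is symmetric in $i$ and $j$ by reciprocity. We show that lagged data is not.

\begin{theorem}[Instability for every electrode configuration]\label{thm:cem}
Consider the CEM with $m=n\ge1$ and $\nu=0$. If $l_{\max}$ is large enough and the radial partition is fine enough, then there exist $c,\varepsilon_0>0$ with the following property. Whenever $\omega\ne0$, $|\omega|+\tau\le\varepsilon_0$, and $0\le\alpha\le c\omega^2$, the operator $T$ has an eigenvalue of modulus at least $1+c\tau\omega^2$, and the true state is unstable.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:linearisation}, it suffices to verify \eqref{eq:criterion}.

\emph{Step 1: the reciprocity defect.}
By \eqref{eq:lagged-data} with $s=0$, the functional $\Delta(z):=\sum_{i\ne1}(z_{i1}-z_{1i})$ vanishes on $\ran\Phi$. We have $\sum_i\hat u_i=1$, because $a_1(1,\cdot)=\sum_iL_i$. With $\mathcal B:=\sum_{s\ge1}(B^*)^{ms}$ and $\phi:=\mathcal B1$, \eqref{eq:lagged-data} gives
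\begin{equation}\label{eq:defect}
\Delta(R_u(1)h)
=-\int_\Omega h\sum_{i=1}^J\bigl(\nabla\mathcal B\hat u_i\cdot\nabla\hat u_1-\nabla\mathcal B\hat u_1\cdot\nabla\hat u_i\bigr)
=-\int_\Omega h\,\nabla\phi\cdot\nabla\hat u_1.
\end{equation}

\emph{Step 2: a jump on the circle $\Sigma:=\{\rho=\rho_2\}$.}
By the maximum principle, $\Pi_1$ and $\Pi_2$ preserve the class of functions that are continuous and positive in $\Omega$. Hence $\phi\ge(B^*)^m1>0$.

Since $\phi\in\ran(\Pi_1\Pi_2)$, it agrees outside $\Sigma$ with a function that is harmonic for $\rho>\rho_1$ and satisfies the homogeneous boundary condition. Inside $\Sigma$, it is the harmonic extension of its real-analytic trace. Thus its tangential derivative is continuous across $\Sigma$, and the jump $\mathsf j$ of $\partial_\rho\phi$ is real-analytic. If $\mathsf j\equiv0$, then $a_1(\phi,\cdot)=0$ and $\phi=0$. Therefore $\mathsf j\not\equiv0$.

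The function $\partial_\rho\hat u_1$ is also real-analytic on $\Sigma$. It has mean zero, so it vanishes somewhere. If it vanished identically, $\hat u_1$ would be constant inside $\Sigma$, and hence in $\Omega$. The boundary condition would force this constant to be $1$ on $e_1$ and $0$ on $e_2$, which is impossible.

It follows that the jump $\mathsf j\,\partial_\rho\hat u_1$ of $\nabla\phi\cdot\nabla\hat u_1$ vanishes somewhere on $\Sigma$, but not everywhere. It is therefore not constant. Consequently, for some integer $l\ne0$,
\[
\chi(\rho):=\int_0^{2\pi}e^{\ii l\varphi}\,\nabla\phi\cdot\nabla\hat u_1\,d\varphi
\]
has different one-sided limits at $\rho_2$.

\emph{Step 3: the invisible mode.}
The functions $\chi_{ij}(\rho):=\int_0^{2\pi}e^{\ii l\varphi}\nabla\hat u_i\cdot\nabla\hat u_j\,d\varphi$ are continuous on $(0,1)$. Hence $\chi$ lies outside their span in $L^1(\rho\,d\rho)$. Averaging over the intervals of the partition converges strongly to the identity in this space as the mesh size tends to zero. Linear independence of finitely many functions is an open condition. So, for fine partitions, the average of $\chi$ lies outside the span of the averages of the $\chi_{ij}$.

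There is then a step function $h_0$ with $\int h_0\chi_{ij}\rho\,d\rho=0$ for all $i,j$, and $\int h_0\chi\rho\,d\rho\ne0$. Let $l_{\max}\ge|l|$ and $v:=h_0e^{\ii l\varphi}$. Then $Wv=\ii lv$ and $\Phi v=0$, while \eqref{eq:defect} gives $\Delta(R_u(1)v)\ne0$. This proves \eqref{eq:criterion}.
\end{proof}

\begin{remark}[Total variation]
Add a discretised total variation term of any positive weight, with a linear dual predictor. Near $y=0$, the dual proximal map is the identity, and the linearised iteration is block triangular at $\sigma=0$. The unstable eigenvalue is isolated, so it persists for small $\sigma>0$. We make no claim for large dual step lengths.
\end{remark}

\section{The critical viscosity}
\label{sec:viscosity}

We return to Assumption~\ref{ass:main} and take $\nu>0$. The added term $\nu D_k^*D_k\breve x^k$ requires no PDE solve, and vanishes on everything that the predictor leaves fixed. We prove a regret bound in Section~\ref{sec:regret}, and its sharpness in Section~\ref{sec:sharp}.

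To treat stability and regret together, for $\kappa\in[0,1]$ we define
\[
n_\kappa(s,t)^2:=\frac{s^2+t^2+2(1-\kappa)st}{4-2\kappa}=st+\frac{(s-t)^2}{4-2\kappa}
\quad\text{and}\quad
\nu_\kappa:=n_\kappa(\ell_u,\ell_w)^2.
\]
Then $\nu_0$ and $\nu_1$ are the thresholds of the introduction. The function $n_\kappa$ is a seminorm on $\R^2$, it is increasing in each argument on $[0,\infty)^2$, and $n_\kappa(1,0)=n_\kappa(0,1)\le1/\sqrt2$.

\subsection{Regret}
\label{sec:regret}

Write $v=(x,y)$ and $\mu:=\tau^{-1}-\sigma\norm{K}^2$, and let
\[
\norm{v}_M^2:=\tau^{-1}\norm{x}^2-2\iprod{Kx}{y}+\sigma^{-1}\norm{y}^2\ge\mu\norm{x}^2.
\]
The Lagrangian is $\mathcal L_k(x,y):=E_k(x)+F_k(x)+\iprod{Kx}{y}-G_k^*(y)$. For a comparison sequence $\bar v^k=(\bar x^k,\bar y^k)\in\operatorname{dom}F_k\times\operatorname{dom}G_k^*$, we define the gap
\[
\mathcal G_k^\kappa:=\mathcal L_k(x^k,\bar y^k)-\mathcal L_k(\bar x^k,y^k)-\frac{1-\kappa}{2}\norm{\Phi(x^k-\bar x^k)}^2.
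\]
Thus $\sum_k\mathcal G_k^1$ is the dynamic regret of the Lagrangian. In $\mathcal G_k^0$, the data term is linearised at $\bar x^k$. This gap is still nonnegative when $\bar v^k$ is a saddle point of $\mathcal L_k$.

As for exact gradients \cite{DJV}, the bound involves the prediction errors
\[
\varepsilon_{k+1}^\dagger:=\tfrac12\norm{\breve v^{k+1}-\bar v^{k+1}}_M^2-\tfrac12\norm{v^k-\bar v^k}_M^2.
\]
They are nonpositive if $Y=\{0\}$ and $\bar x^{k+1}=P_k\bar x^k$. The remaining errors measure the initialisation, and the residual and speed of the comparison sequence:
\[
\mathcal E_N^2:=\sum_{k=1}^N\Bigl(\norm{CB_u^k(u^0-S\breve x^1)}^2+\norm{\Phi\bar x^k-b^k}^2+\norm{D_k\bar x^k}^2\Bigr)+\sum_{k=1}^{N-1}\norm{\bar x^{k+1}-\bar x^k}^2.
\]

\begin{theorem}[Regret above the threshold]\label{thm:regret}
Suppose Assumption~\ref{ass:main} holds and $w^0=0$. Let $\kappa\in[0,1]$ and $\nu>\nu_\kappa$, and suppose that
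\begin{equation}\label{eq:step}
\frac{\nu}{\nu-\nu_\kappa}\bigl(\norm{\Phi}+3\sqrt\nu\bigr)^2\tau+\tau\sigma\norm{K}^2\le1.
\end{equation}
Then there exists $c>0$, depending only on $\norm{\Phi},\ell_u,\ell_w,\nu,\kappa$, such that for all $N\ge1$ and all comparison sequences,
\begin{equation}\label{eq:regret}
\sum_{k=1}^N\mathcal G_k^\kappa+c\mu\norm{x^N-\bar x^N}^2
\le\frac12\norm{\breve v^1-\bar v^1}_M^2+\sum_{k=2}^N\varepsilon_k^\dagger+\frac1c\,\mathcal E_N^2.
\end{equation}
\end{theorem}

\begin{proof}
For $1\le k\le N$, let
\[
e^k:=x^k-\bar x^k,\qquad d^k:=x^k-\breve x^k,\qquad q^k:=D_kx^k=\breve x^{k+1}-x^k,\qquad \bar r^k:=\Phi\bar x^k-b^k,
\]
and put $e^{N+1}:=0$. A symbol without its index denotes the sequence over $1\le k\le N$, with the $\ell^2$ inner product. Set $\mathsf d^2:=\norm{d}^2+\norm{e^N}^2$, $\mathsf q:=\norm{q}$, and $\mathcal E:=\mathcal E_N$.

\emph{Step 1: the outer method.}
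Test the optimality conditions of \eqref{eq:alg-x} and \eqref{eq:alg-y} with $v^k-\bar v^k$. Convexity and the three-point identity give the standard estimate
\begin{multline*}
F_k(x^k)-F_k(\bar x^k)+G_k^*(y^k)-G_k^*(\bar y^k)+\iprod{Kx^k}{\bar y^k}-\iprod{K\bar x^k}{y^k}
+\iprod{g^k+\nu D_k^*D_k\breve x^k}{e^k}\\
\le\tfrac12\norm{\breve v^k-\bar v^k}_M^2-\tfrac12\norm{v^k-\bar v^k}_M^2-\tfrac12\norm{v^k-\breve v^k}_M^2.
\end{multline*}
We have $E_k(x^k)-E_k(\bar x^k)=\iprod{\bar r^k}{\Phi e^k}+\frac12\norm{\Phi e^k}^2$. Summing over $k$ therefore yields
\begin{equation}\label{eq:outer}
\sum_{k=1}^N\mathcal G_k^\kappa+\frac\mu2\mathsf d^2+I_1+I_2\le\frac12\norm{\breve v^1-\bar v^1}_M^2+\sum_{k=2}^N\varepsilon_k^\dagger,
\end{equation}
where
\[
I_1:=\iprod{g}{e}-\iprod{\bar r}{\Phi e}-\frac\kappa2\norm{\Phi e}^2
\quad\text{and}\quad
I_2:=\nu\sum_{k=1}^N\iprod{q^k-D_kd^k}{q^k-D_k\bar x^k}.
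\]
Since $\norm{D_k}\le2$,
\begin{equation}\label{eq:I2}
I_2\ge\nu\mathsf q^2-2\nu\mathsf d\mathsf q-\nu\mathcal E(\mathsf q+2\mathsf d).
\end{equation}

\emph{Step 2: the lags.}
Unrolling \eqref{eq:alg-u} gives $r=\bar r+\Phi e+\eta_u$ for
\[
\eta_u^k:=-\Phi d^k-\sum_{j=1}^{k-1}CB_u^jS(\breve x^{k-j+1}-\breve x^{k-j})+CB_u^k(u^0-S\breve x^1).
\]
Unrolling \eqref{eq:alg-w} gives $g^k=\sum_{i=1}^kS^*(B_w^{k-i}-B_w^{k-i+1})C^*r^i$. Exchanging the order of summation, we get $\iprod{g}{e}=\iprod{r}{\Phi e+\eta_w}$ for
\[
\eta_w^k:=\sum_{j=1}^{N+1-k}(S^*B_w^jC^*)^*(e^{k+j}-e^{k+j-1}).
\]
Here $\breve x^{k+1}-\breve x^k=q^k+d^k$. Moreover, $e^{k+1}-e^k=q^k+d^{k+1}-(\bar x^{k+1}-\bar x^k)$ for $k<N$, and $e^{N+1}-e^N=-e^N$. The two sums are a truncated convolution and the adjoint of one, with norms at most $\ell_u$ and $\ell_w$. Hence
\begin{equation}\label{eq:eta}
\norm{\eta_u}\le\norm{\Phi}\mathsf d+\ell_u(\mathsf d+\mathsf q)+\mathcal E
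\quad\text{and}\quad
\norm{\eta_w}\le\ell_w(\mathsf d+\mathsf q+\mathcal E).
\end{equation}
Inserting both representations into $I_1$ and minimising over $\Phi e$, we obtain
\[
\begin{split}
I_1-\iprod{\bar r}{\eta_w}
&=\Bigl(1-\frac\kappa2\Bigr)\norm{\Phi e}^2+\iprod{\Phi e}{\eta_u+\eta_w}+\iprod{\eta_u}{\eta_w}\\
&\ge\iprod{\eta_u}{\eta_w}-\frac{\norm{\eta_u+\eta_w}^2}{4-2\kappa}
\ge-n_\kappa(\norm{\eta_u},\norm{\eta_w})^2.
\end{split}
\]
Let $a:=\sqrt{\nu_\kappa}+\norm{\Phi}/\sqrt2$. By \eqref{eq:eta} and the properties of $n_\kappa$,
\[
n_\kappa(\norm{\eta_u},\norm{\eta_w})\le a\mathsf d+\sqrt{\nu_\kappa}\,\mathsf q+(1+\ell_w)\mathcal E.
\]
Together with \eqref{eq:I2} and $\norm{\bar r}\le\mathcal E$, this gives
\begin{equation}\label{eq:combined}
\frac\mu2\mathsf d^2+I_1+I_2\ge\mathcal Q_\mu(\mathsf d,\mathsf q)-c_1\mathcal E(\mathsf d+\mathsf q+\mathcal E),
\end{equation}
where $c_1$ depends only on the quantities in the statement, and
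\[
\mathcal Q_\mu(\mathsf d,\mathsf q):=\frac\mu2\mathsf d^2+\nu\mathsf q^2-2\nu\mathsf d\mathsf q-(a\mathsf d+\sqrt{\nu_\kappa}\,\mathsf q)^2.
\]

\emph{Step 3: positivity.}
As $\nu>\nu_\kappa$, the form $\mathcal Q_\mu$ is positive definite if and only if
\[
\frac\mu2(\nu-\nu_\kappa)>\nu\bigl(a^2+2a\sqrt{\nu_\kappa}+\nu\bigr).
\]
The right-hand side is at most $\nu(a+\sqrt\nu)^2\le\frac\nu2(\norm{\Phi}+\sqrt{8\nu})^2$. The condition thus holds at $\mu_0:=\frac{\nu}{\nu-\nu_\kappa}(\norm{\Phi}+3\sqrt\nu)^2$. By \eqref{eq:step}, $\mu\ge\mu_0$. Hence $\mathcal Q_\mu\ge c_2(\mu\mathsf d^2+\mathsf q^2)$ for some $c_2>0$ independent of $\mu$. We insert \eqref{eq:combined} into \eqref{eq:outer}, absorb $c_1\mathcal E(\mathsf d+\mathsf q)$ by Young's inequality, and use $\mathsf d\ge\norm{e^N}$ to obtain \eqref{eq:regret}.
\end{proof}

\begin{corollary}[Stability above the threshold]\label{cor:stable}
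In the autonomous case, suppose that $\Phi^*\Phi+\alpha\Id$ is coercive, that $\nu>\nu_0$, and that $\tau(\norm{\Phi}+3\sqrt\nu)^2<1-\nu_0/\nu$. Then $T$ has spectral radius less than one.

In particular, for such $\nu$ and $\tau$, and for any $\alpha>0$ and any $\omega$, the true state of the EIT iteration is locally exponentially stable.
\end{corollary}

\begin{proof}
By continuity, $\nu>\nu_\kappa$ and \eqref{eq:step} hold for some $\kappa>0$. A nonzero $w^0$ adds the geometrically decaying term $f^k:=S^*B_w^kw^0$ to $g^k$. We may therefore set $w^0=0$ and instead add $\iprod{f^k}{\cdot}$ to $F_k$. For $\bar x^k=0$, we then have $\varepsilon_k^\dagger\le0$ and
\[
\mathcal G_k^\kappa=\frac\kappa2\norm{\Phi x^k}^2+\frac\alpha2\norm{x^k}^2+\iprod{f^k}{x^k}.
\]
By coercivity and Young's inequality, \eqref{eq:regret} bounds $\sum_k\norm{x^k}^2$ by a multiple of $\norm{s}^2$, where $s$ is the initial state. By Assumption~\ref{ass:main}\,(iv), the same follows for $u^k$ and $w^k$. Thus $\sum_{k\ge0}\norm{T^ks}^2\le c'\norm{s}^2$ for all $s$. Consequently
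\[
(k+1)\norm{T^ks}^2\le\sum_{j=0}^k\norm{T^{k-j}}^2\norm{T^js}^2\le(c')^2\norm{s}^2,
\]
so $\norm{T^k}<1$ for large $k$. The last claim follows from Lemma~\ref{lem:linearisation}.
\end{proof}

For $P=\Id$, the viscosity term vanishes, and the corollary gives stability for short steps. The instability in Theorem~\ref{thm:cem} with $\alpha>0$ thus disappears if either the motion or the lag is removed.

\subsection{Sharpness}
\label{sec:sharp}

Below the threshold, no step length works, even for a strongly convex problem in three dimensions with an arbitrarily slow flow.

\begin{theorem}[Failure below the threshold]\label{thm:sharp}
Let $L>0$, $\ell_u,\ell_w\ge0$, $\kappa\in[0,1]$, and $0\le\nu<\nu_\kappa$. There exist operators as in Assumption~\ref{ass:main} with these lags, with $X=Z=\R^3$ and $Y=\{0\}$, with $\Phi$ invertible and $\norm{\Phi}=L$, and with $P_k=P$ a rotation arbitrarily close to $\Id$, such that for every $\tau>0$:
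\begin{enumerate}[label=(\roman*),nosep]
\item For $b^k=0$, $\bar x^k=0$, and suitable uniformly bounded linear functionals $F_k$, there is a run along which $\sum_{k=1}^N\mathcal G_k^\kappa$ grows linearly in $N$, while the right-hand side of \eqref{eq:regret} stays bounded.
\item If $\kappa=0$, then in the autonomous case with $\alpha=0$, $T$ has spectral radius greater than one.
\end{enumerate}
\end{theorem}

\begin{proof}
The maximum over $t\in\R$ of $\frac\kappa2t^2-(t+\ell_w)(t-\ell_u)$ is $\nu_\kappa$. Fix $t\ne0$ with
\[
\delta:=\frac\kappa2t^2-(t+\ell_w)(t-\ell_u)-\nu>0.
\]
Identify $X$ and $Z$ with $\C\times\R$, and let $U:=X\times\C$. For small $\theta>0$, set $\Phi:=\diag(\ii\theta t,L)$ and $P:=\diag(e^{\ii\theta},1)$, as well as
\[
Sx:=(x,0),\quad C(x,s):=\Phi x+(s,0),\quad B_u(x,s):=(0,\ell_ux_1),\quad B_w^*(x,s):=(0,\ell_wx_1).
\]
Then $B_u^2=B_w^2=0$, $R_u\equiv\diag(\ell_u,0)$, and $R_w\equiv\diag(\ell_w,0)$, so the lags are as required. The two coordinates decouple. On the first, all operators are complex-linear, and the computation of Lemma~\ref{lem:mode} applies with $\Psi$ equal to the scalar
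\[
\psi(\lambda):=\bigl(-\ii\theta t-(1-\lambda)\ell_w\bigr)\bigl(\ii\theta t-(1-\lambda)\ell_u\bigr).
\]
If $\lambda=e^{-\ii\theta}(1+O(\theta^2))$, then $1-\lambda=\ii\theta+O(\theta^2)$, so
\begin{equation}\label{eq:expansion}
\frac\kappa2\theta^2t^2-\psi(\lambda)-\nu|e^{\ii\theta}-1|^2=\delta\theta^2+O(\theta^3).
\end{equation}

(i): Prescribe $x^k=\breve x^k=(e^{\ii k\theta},0)$, and generate $g^k$ from $u^0=w^0=0$. With $F_k:=-\iprod{g^k+\nu D^*D\breve x^k}{\cdot}$, this sequence solves \eqref{eq:alg} for every $\tau$. By nilpotency, $g^k=\psi(e^{-\ii\theta})x^k$ for $k\ge3$. For these $k$, the gap $\mathcal G_k^\kappa$ equals the real part of \eqref{eq:expansion} at $\lambda=e^{-\ii\theta}$. This is a positive constant when $\theta$ is small. On the other hand, $\varepsilon_k^\dagger=0$ and $\mathcal E_N=\ell_u$.

(ii): If $\tau>2/L^2$, each step multiplies the second coordinate by $1-\tau L^2<-1$. If $\tau\le2/L^2$, put $1/\lambda=e^{\ii\theta}(1+\tau\theta^2s)$. On the first coordinate, \eqref{eq:mode} becomes
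\[
s=-\theta^{-2}\bigl(\psi(\lambda)+\nu|e^{\ii\theta}-1|^2\bigr).
\]
By \eqref{eq:expansion}, the right-hand side is $\delta+O(\theta)$, uniformly for $|s-\delta|\le\delta/2$ and $\tau\le2/L^2$. For small $\theta$, Brouwer's theorem gives a solution in this disc. It satisfies $|1/\lambda|\ge1+\tau\theta^2\delta/2>1$.
\end{proof}

\begin{remark}[Dividing the sweeps]
Theorems~\ref{thm:regret} and~\ref{thm:sharp} decide every $\nu$ except the endpoint $\nu=\nu_\kappa$. The thresholds are symmetric in the two lags, and $\nu_1-\nu_0=(\ell_u-\ell_w)^2/4$. Even an exact forward solver therefore needs the viscosity $\ell_w^2/4$ for stability in the worst case, and twice that for regret. At the level of these guarantees, additional forward sweeps cannot compensate for a lagging adjoint solver.
\end{remark}

\end{document}
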